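# The Optimal Error Exponent of Fixed-Budget Constrained Best Arm Identification in Grouped Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit with $K$ arms of $M$ attributes each. An arm is feasible when every attribute mean exceeds a threshold, and the learner has $T$ samples to find the feasible arm of largest average. We assume only that this arm, if it exists, clears the threshold by $\Delta$ and differs in average from every other arm by at least $\Delta$. For $R$-sub-Gaussian rewards and $M\ge2$, we determine the minimax error exponent with its leading constant. As $K+M\to\infty$ it equals $(1+o(1))\Delta^2/(2R^2H)$, where $H>M$ solves

$$H-M-M\log(H/M)=K .$$

The number $H$ lies between $K+M$ and $1.59(K+M)$, whereas the previous guarantee scales as $KM\log K$. When the ranking of the arms is known, we find the exponent exactly for every $K$ and $M$. Our algorithm, Carry-Over Successive Tests (COST), credits each arm with the evidence gathered in favor of the arms rejected before it.

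## 1 INTRODUCTION

In pure exploration, a learner samples unknown distributions in order to recommend one of them. Under *fixed confidence* it may sample until it is sure enough. Under a *fixed budget* it must answer after $T$ samples (Audibert et al., 2010). The error probability then decays exponentially in $T$, and the rate of decay determines how many samples a given reliability requires.

Many options must meet several standards at once. A treatment, for example, may be judged by its average benefit over patient groups, yet be acceptable only if it helps every group. Each trial reports on one treatment in one group.

Mukherjee and Moharir (2026) study this problem under a fixed budget. Their algorithm FCSR has error at most $3K^2\exp(-T/(32R^2H_{FC}\log K))$ for large $T$. The hardness $H_{FC}$ is at least $KM/\Delta^2$ once a single infeasible arm has all its attributes at distance $\Delta$ from the threshold. It is infinite if such an attribute lies on the threshold. This leaves open how many samples the constraints really cost.

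**Our Contributions.** We answer this question in the minimax sense. We measure budgets in units of $2R^2\Delta^{-2}\log(1/\delta)$, as the error probability $\delta$ tends to zero.

1. If the ranking of the arms is known, the optimal budget is exactly $g_K$, where $g_0=M+\sqrt M$ and $g_{n+1}=g_n+g_n/(g_n-M)$.
2. If the arms are ranked by their unknown averages, the optimal budget is $(1+o(1))g_K=(1+o(1))H$. To first order, learning the ranking is free.
3. With a known ranking, we find the exact trade-off between recommending a higher-ranked infeasible arm and passing over the best arm, whenever the second error must be the rarer one.

No infeasible arm needs to be separated from the threshold.

**Related Work.** Dharod et al. (2024) and Zhu et al. (2026) treat constraints on groups of attributes under fixed confidence. Faizal and Nair (2022) and Bian and Tan (2025) study other constrained models under a fixed budget, and Li et al. (2026) study max–min trees. We know of no earlier sharp fixed-budget exponent for grouped bandits.

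Such exponents are scarce even without constraints. Two Gaussian arms were settled by Kaufmann et al. (2016). With more arms, no algorithm is optimal on every instance (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026), which motivates a minimax criterion. Komiyama et al. (2022) express the minimax rate as the value of a dynamic game. Komiyama et al. (2025) approximate it within a factor of two by a one-shot game. The general reduction of Balagopalan et al. (2026) from fixed confidence loses a factor $\log T$ in the exponent.

Several of our ingredients are inherited:

- Within an arm we use a one-sided form of the APT index of Locatelli et al. (2016); see also Tabata et al. (2019).
- Stopping with two one-sided likelihood statistics goes back to Schwarz (1962) and Lorden (1976).
- Changing measure from an instance between the hypotheses is the method of Hoeffding (1960) and Komiyama et al. (2022).
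- The SampleUntilFeasible routine of Mukherjee and Moharir showed that the exponent of rejecting a feasible arm need not degrade with $M$. This observation is our starting point.
- Kenyon and Yao (1990) obtain an additive dependence on certificate sizes for Boolean functions with a bounded number of lies. This suggests the order $K+M$, but not the value $H$.

## 2 PROBLEM FORMULATION

**Constrained Grouped Bandit Setting.** Attribute $j\in[M]$ of arm $i\in[K]$ yields i.i.d. $R$-sub-Gaussian rewards with mean $\mu_{ij}$, independently across attributes. Write $\mu_i=\frac1M\sum_j\mu_{ij}$. Given a threshold $\tau$, the *slack* of arm $i$ is $\min_j\mu_{ij}-\tau$. The arm is *feasible* if its slack is positive. The best arm $i^\star$ is the feasible arm of largest $\mu_i$, and $i^\star=0$ if no arm is feasible.

Let $\mathcal C_\Delta$ consist of the instances with $i^\star=0$, together with those satisfying

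$$\min_j\mu_{i^\star j}\ge\tau+\Delta\qquad\text{and}\qquad|\mu_i-\mu_{i^\star}|\ge\Delta\ \text{ for all } i\ne i^\star .$$

**Objective.** A learner knows $\tau,\Delta,R$ and $T$. It adaptively makes at most $T$ pulls, one attribute at a time, and outputs $J\in\{0,\dots,K\}$. It may randomize. The minimax error is

$$e_T=\inf_{\text{learners}}\ \sup_{\mathcal B\in\mathcal C_\Delta}\mathbb P_{\mathcal B}(J\ne i^\star).$$

**The Ordered Problem.** Here the arms are preferred in index order, as when they have known prices. Thus $i^\star$ is the feasible arm of least index. The arms before it, or all arms if $i^\star=0$, are *risky*. A learner has two error probabilities:

- Its *risky error* is the supremum of $\mathbb P(J\text{ is risky})$ over **all** instances.
- Its *miss error* is the supremum of $\mathbb P(J=0\text{ or }J>i^\star)$ over instances whose best arm exists and has slack at least $\Delta$.

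Let $e_T^{\rm ord}$ be the infimum, over learners, of the larger of the two. Throughout,

$$\eta=\Delta^2/(2R^2).$$

## 3 LOWER BOUND

**Complexity Parameter Definitions.** Define

$$g_0=M+\sqrt M,\qquad g_{n+1}=g_n+\frac{g_n}{g_n-M},\qquad G=G(K,M)=g_K. \tag{1}$$

In particular $g_1=(1+\sqrt M)^2$. Let $H=H(K,M)$ be the root greater than $M$ of

$$H-M-M\log(H/M)=K. \tag{2}$$

**Lemma 1.** *For all $K,M\ge1$:*

1. $1\le g_{n+1}-g_n\le1+\sqrt M$ *for every* $n\ge0$.
2. $K+M\le H\le\frac e{e-1}(K+M)$.
3. $H\le G\le H+2\sqrt M$.
4. *If $M\ge2$, then* $H(K,M-1)\ge H-1-\log H$.

The proof is in Appendix B.

**Remark 1.** One violated attribute for each rejected arm, plus all attributes of the winner, make about $K+M$ facts to verify. This count underestimates the budget. For $K=M$ it gives $2M$, while $H\approx3.146M$.

**Theorem 2 (Lower Bound).** *Let $\ell=\log(4KM^K)$ and $\zeta_T=\ell+2\sqrt{\eta T\ell}$. For every $T$,*

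$$e_T^{\rm ord}\ge\exp(-\eta T/G-\zeta_T).$$

*If $M\ge2$ and $G^-=G(K,M-1)-1-\sqrt{M-1}$, then also*

$$e_T\ge\exp(-\eta T/G^--\zeta_T).$$

*Proof Sketch and Discussion.* We run the learner on an instance in which every attribute of arm $k$ has mean $\tau+\Delta M/g_{K-k}$. These means lie strictly between $\tau$ and $\tau+\Delta$, and they rise as the rank falls. A pull of arm $k$ provides evidence against arm $k$ having slack $\Delta$. It also provides some evidence against all later answers, which require arm $k$ to be infeasible. Recursion (1) makes a weighted sum of these contributions the same for every pull, so no allocation can increase it. The full proof is in Appendix C.

## 4 CARRY-OVER SUCCESSIVE TESTS

### 4.1 Notation

Replace each reward $X$ by $Y=(X-\tau)/\Delta$. Denote the new attribute means by $m_{ij}$ and the arm averages by $m_i$. An infeasible arm now has some $m_{ij}\le0$. An arm with slack at least $\Delta$ has all $m_{ij}\ge1$.

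Each test of an arm uses fresh samples. Suppose attribute $j$ has been pulled $n_j$ times in the current test, and let $\bar Y_{j,n}$ be the mean of its first $n$ rewards. Define

$$P_j=\max_{n\le n_j}\eta n\,(\bar Y_{j,n})_+^2,\qquad Q_j=\max_{n\le n_j}\eta n\,(1-\bar Y_{j,n})_+^2 ,$$

with both equal to zero when $n_j=0$. Thus $P_j$ is evidence against $m_{ij}\le0$, and $Q_j$ is evidence against $m_{ij}\ge1$.

A *measurement of weight $\omega$* pulls every attribute of an arm $\lceil\omega L/(\eta M)\rceil$ times and returns the overall average. The level $L>0$ is specified below.

### 4.2 Algorithm description

All tests share a *credit* $C$, initially zero. The thresholds satisfy $0<A\le B$.

**Algorithm 1: Test$(i;A,B,\mathrm{cap})$.** Repeat the following steps.

1. Set $c=\min\{\min_jP_j,\ \mathrm{cap}\}$ and $Q=\sum_jQ_j$.
2. If $C+c\ge A$, return *accept*.
3. If $C+Q\ge B$, add $c$ to $C$ and return *reject*.
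4. If $c=\mathrm{cap}$, add $c$ to $C$ and return *pause*.
5. Pull an attribute of arm $i$ with the smallest $P_j$.

**Algorithm 2: COST$(A,B)$.** Run Test$(i;A,B,\infty)$ for $i=1,\dots,K$. Output the first accepted arm, or $0$ if all are rejected.

A rejected arm that looked feasible for a long time therefore lowers both thresholds for its successors. To see why this is valid, note that a decision on arm $i$ can cause a counted error only if all earlier arms are infeasible. In that case their apparent feasibility was already an unlikely event, and its probability multiplies that of the new mistake.

When the ranking is unknown, ranking all arms accurately would add a term of order $K$ to the budget. LazyCOST avoids this in two ways. An arm whose average nearly ties with many others cannot be best, and confirming the tie costs essentially no more than testing the arm. The remaining arms are spread out, so a rough ranking of them needs only occasional local repair.

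Let $1/\varepsilon\ge16$ be an integer. Set $S=\varepsilon^{-5}$ and $\omega=(1-4\varepsilon)^{-2}$. Every test below uses $A=B=(1+\varepsilon)L$.

**Algorithm 3: LazyCOST$(\varepsilon,L)$.**

1. **Pilot phase.** Take a measurement $p_i$ of weight $\varepsilon$ of every arm. Call arm $i$ *crowded* if at least $\varepsilon^{-3}$ other arms $k$ satisfy $|p_k-p_i|\le\varepsilon$.
2. **Thinning phase.** Take a measurement $q_i$ of weight $\omega$ of each crowded arm. Discard the arm if $|q_i-p_i|\le2\varepsilon$. List all remaining arms by decreasing $p_i$.
3. **Testing phase.** While the list is nonempty, test its first arm $k$ with cap $\varepsilon^6L$. If the test pauses:
   - Take a measurement $f_i$ of weight $4$ of each of the first $S$ listed arms (all of them if fewer remain), reusing any $f_i$ already taken.
   - Among these, test the arms with $f_i\ge f_k$, including $k$, with infinite cap and in decreasing order of $f_i$.

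   Any rejected arm leaves the list. Any accepted arm is output at once.
4. Output $0$ if the list becomes empty or a further pull would exceed the budget.

### 4.3 Theoretical Analysis

**Theorem 3 (Performance of COST).** *Let $T>KM$ and $L=\eta(T-KM)/G$. Then COST$(L,L)$ makes at most $T$ pulls on every run. Its risky error and its miss error are both at most*

$$\big(T(1+L)\big)^{K+M}e^{1-L}.$$

**Theorem 4 (Performance of LazyCOST).** *Let $T>5KM$, and set*

$$G_\varepsilon=(1+14\varepsilon)G+5\varepsilon^{-6}\sqrt M+9\varepsilon^{-11},\qquad L=\eta(T-5KM)/G_\varepsilon .$$

*On every instance in $\mathcal C_\Delta$, LazyCOST$(\varepsilon,L)$ satisfies*

$$\mathbb P(J\ne i^\star)\le\big(T(1+L)\big)^{5K+2M}e^{1-L}.$$

*Proof Sketch.* A test in COST that starts with credit $C$ and earns $c$ takes at most about $(\sqrt{L-C}+\sqrt{Mc})^2/\eta$ pulls. A long test therefore shortens later ones, and (1) is the worst case of this exchange. An error requires $O(K+M)$ independent deviations to sum to $L$. In LazyCOST, each discarded arm saves at least one unit of $G$, which pays for discarding it. The cap limits the credit that misplaced arms can earn. See Appendix D.

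Together with Theorem 2, these bounds give our main result.

**Theorem 5 (Optimal Exponents).** *For all $K,M\ge1$,*

$$\lim_{T\to\infty}\frac1T\log\frac1{e_T^{\rm ord}}=\frac{\Delta^2}{2R^2\,G}.$$

*There is a universal constant $c_0$ such that, for all $K\ge1$ and $M\ge2$,*

$$H-c_0\sqrt H\le\liminf_{T\to\infty}\frac{\eta T}{\log(1/e_T)}\le\limsup_{T\to\infty}\frac{\eta T}{\log(1/e_T)}\le H+c_0H^{13/14}.$$

*Proof.* The prefactors in Theorems 2–4 are $e^{o(T)}$, which gives the first claim. Lemma 1 gives $G^-\ge H-2-\log H-\sqrt M$ and $G\le H+2\sqrt M$, with $M\le H$. For the upper bound, take $1/\varepsilon=\max\{16,\lceil H^{1/14}\rceil\}$. ∎

**Remark 2.** For moderate $K$ and $M$, a simpler procedure has a better bound. Measure every arm with weight $2$, sort, and run COST$(L,L)$. A given arm of lower average precedes $i^\star$ with probability at most $e^{-L}$. Hence the limit superior in Theorem 5 is also at most $G+2K$.

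Unequal thresholds trade one error against the other. For $0<a<b$, define

$$V(a,b)=\max\Big\{\sum_{k=1}^K\big(\sqrt{b-C_{k-1}}+\sqrt{Mc_k}\big)^2:\ c_k\ge0,\ C_k=\sum_{i\le k}c_i,\ C_K\le a\Big\}.$$

**Theorem 6 (Trade-off).** *Let $0<a<b$. In the ordered problem, there are learners with risky error at most $e^{-a\eta T+o(T)}$ and miss error at most $e^{-b\eta T+o(T)}$ if and only if $V(a,b)\le1$.*

The proof is in Appendix E.

## 5 NUMERICAL ANALYSIS

The table evaluates our formulas; it does not report simulations. Entries are budgets in units of $\log(1/\delta)/\eta$ as $\delta\to0$. The last column is the FCSR guarantee when $H_{FC}=KM/\Delta^2$. The first two rows use the problem sizes in the experiments of Mukherjee and Moharir.

| $(K,M)$ | $K+M$ | $H$ | $G$ (exact, known ranking) | $G+2K$ (sufficient, unknown ranking) | $16KM\log K$ |
|---|---|---|---|---|---|
| $(3,5)$ | 8 | 12.6 | 14.1 | 20.1 | 264 |
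| $(10,5)$ | 15 | 22.5 | 23.8 | 43.8 | 1842 |
| $(10,10)$ | 20 | 31.5 | 33.1 | 53.1 | 3684 |

**Discussion.** The closed form $H$ is already close to $G$ at these sizes. The last column compares guarantees only. FCSR may do better than its bound, and it does not use $\Delta$.

## 6 CONCLUSIONS

The minimax budget for constrained best arm identification in grouped bandits is governed by recursion (1). The recursion is exact when the ranking is known, and it gives the leading constant when the ranking must be learned. Two questions remain open: the sharp constant when the gap in averages is smaller than the slack, and the trade-off in Theorem 6 for $a>b$.

# Supplementary Material

## A DISCUSSION ON TERMINOLOGY

By *optimal* we mean minimax optimal, including the constant in the exponent. We do not claim optimality on each instance. The limit in $T$ is taken first, and our upper bounds become informative once $\eta T$ exceeds a multiple of $(K+M)^2\log(T(1+L))$.

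Our algorithms are not parameter free, since they use $\Delta$ and $R$. A user who specifies $T$ and a target error can solve the bounds for the smallest $\Delta$ they support. If the best arm has slack below $\Delta$, COST still controls the risky error, but it may recommend a lower-ranked infeasible arm.

## B PROOF OF LEMMA 1

Put $u_n=g_n-M$ and $h(u)=1+M/u$. Then $u_0=\sqrt M$ and $u_{n+1}=u_n+h(u_n)$, which proves part 1.

With $y=H/M>1$, equation (2) reads $K+M=H(1-\log y/y)$. Part 2 follows from $0\le\log y/y\le1/e$.

For part 3, let $\Phi(u)=u-M\log(1+u/M)$. This function is convex and increasing on $[0,\infty)$, with $\Phi'=1/h$. Its inverse $U$ is concave and satisfies $U(0)=0$, $U'=h(U)$ and $H=M+U(K)$.

Set $v_n=U(n+\Phi(u_0))$. Convexity gives $\Phi(u_{n+1})\ge\Phi(u_n)+1$. Hence $u_n\ge v_n\ge U(n)$, and so $G\ge H$. Concavity gives

$$v_n-v_{n-1}\ge h(v_n)\ge h(u_n)=u_{n+1}-u_n .$$

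Summing over $n\le K$ yields $u_{K+1}\le v_K+1+\sqrt M$, so $u_K\le v_K+\sqrt M$. Since $U$ is subadditive, $v_K\le U(K)+\sqrt M$. This proves part 3.

For part 4, differentiate (2), treating $M\ge1$ as real:

$$0<\frac{\partial H}{\partial M}=\frac{y\log y}{y-1}\le1+\log y\le1+\log H .$$

Integrate over $[M-1,M]$. ∎

## C PROOF OF LOWER BOUND

All instances in this appendix are Gaussian with variance $R^2$. Means are stated in the normalized units of Section 4.1.

### C.1 A change of measure

Fix a learner and a reference instance $\nu$. Let $N_{ij}$ be the random number of pulls of attribute $(i,j)$. For another instance $\lambda$, define

$$I(\lambda)=\eta\sum_{i,j}N_{ij}(\nu_{ij}-\lambda_{ij})^2 .$$

**Lemma 7.** *Let $\mathcal A$ contain at most $2KM^K$ instances, each with $\max_{i,j}|\lambda_{ij}-\nu_{ij}|\le1$. Attach an event $\mathcal E_\lambda$ and a number $x_\lambda$ to each. Suppose that on every run there is some $\lambda\in\mathcal A$ for which $\mathcal E_\lambda$ holds and $I(\lambda)\le x_\lambda$. Then some $\lambda\in\mathcal A$ satisfies $\mathbb P_\lambda(\mathcal E_\lambda)\ge e^{-x_\lambda-\zeta_T}$.*

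*Proof.* We have $\log(d\mathbb P_\nu/d\mathbb P_\lambda)=I(\lambda)+\Xi_\lambda$, where a pull of $(i,j)$ contributes $2\eta(\nu_{ij}-\lambda_{ij})(Y-\nu_{ij})$ to $\Xi_\lambda$. Under $\nu$, these contributions are conditionally centered Gaussians of variance at most $2\eta$. Hence $\mathbb P_\nu(\Xi_\lambda>z)\le e^{-z^2/(4\eta T)}$.

Take $z=2\sqrt{\eta T\ell}$. By a union bound, with probability at least $1/2$ we have $\Xi_\lambda\le z$ for every $\lambda$. So for some $\lambda$, the event $\mathcal E_\lambda\cap\{I(\lambda)\le x_\lambda,\ \Xi_\lambda\le z\}$ has $\mathbb P_\nu$-probability at least $e^{-\ell}$. Its $\mathbb P_\lambda$-probability is then at least $e^{-x_\lambda-z-\ell}$. ∎

### C.2 Definition of bandit problems

Given $\alpha_1,\dots,\alpha_K\in[0,1)$, set $\nu_{kj}=\alpha_k$. We use two families of alternatives.

- An instance in $\mathcal F_k$ lowers one attribute of each arm $i<k$ to $0$, and raises all attributes of arm $k$ to $1$. Its best arm is $k$, with slack $\Delta$.
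- An instance in $\mathcal R_k$ lowers one attribute of each arm $i\le k$ to $0$. Arm $k$ is then risky.

There are at most $2KM^K$ alternatives in total. Put

$$t_k=\eta\sum_jN_{kj},\qquad r_k=\alpha_k^2/M,\qquad s_k=(1-\alpha_k)^2,$$

and define the linear forms

$$D_k(t)=\sum_{i\le k}r_it_i,\qquad I_k(t)=s_kt_k+D_{k-1}(t).$$

Choose the lowered attributes to be the least-pulled ones. This shows that on every run,

$$\min_{\lambda\in\mathcal F_k}I(\lambda)\le I_k(t),\qquad\min_{\lambda\in\mathcal R_k}I(\lambda)\le D_k(t). \tag{3}$$

### C.3 Proof of Theorem 2

**Step 1: A conserved weighted sum.** Take $\alpha_k=M/g_{K-k}$ and $\pi_k=1/(1-\alpha_k)$. By (1), $\pi_k=g_{K-k+1}-g_{K-k}$. Therefore

$$g_0+\sum_{l>k}\pi_l=\frac M{\alpha_k},\qquad g_0+\sum_{k=1}^K\pi_k=G .$$

The coefficient of $t_k$ in $\sum_l\pi_lI_l+g_0D_K$ is thus $\pi_ks_k+(M/\alpha_k)r_k=(1-\alpha_k)+\alpha_k=1$. Hence

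$$\sum_{k=1}^K\pi_kI_k(t)+g_0D_K(t)=\sum_{k=1}^Kt_k\le\eta T. \tag{4}$$

Also, $\alpha_k\le\alpha_K=\sqrt M/(1+\sqrt M)$. It follows that $r_k\le s_k$, with equality for $k=K$. So $D_k\le I_k$ for all $k$, and $D_K=I_K$. By (4), every run has an index $k$ with $I_k\le\eta T/G$.

**Step 2: The ordered problem.** Fix a run and such an index $k$.

- If $J=0$ or $J>k$, the output is a miss on every instance in $\mathcal F_k$.
- If $1\le J\le k$, the output is risky on every instance in $\mathcal R_J$. Moreover $D_J\le D_k\le I_k$.

By (3), Lemma 7 applies with $x_\lambda=\eta T/G$. The event $\mathcal E_\lambda$ is a miss for the first family and a risky output for the second. This proves the first bound.

**Step 3: Using only $\mathcal F_1,\dots,\mathcal F_K$ and $\mathcal R_K$.** If $J=0$, argue as in Step 2. If $J\ge1$, delete the term $k=J$ from (4). The remaining weights sum to at least $G-1-\sqrt M$, by Lemma 1. So either $D_K$, or some $I_k$ with $k\ne J$, is at most $\eta T/(G-1-\sqrt M)$.

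The output $J$ is wrong on $\mathcal R_K$, where no arm is feasible, and on each $\mathcal F_k$ with $k\ne J$. Lemma 7 therefore gives one of these instances with

$$\mathbb P(J\ne i^\star)\ge\exp\Big(-\frac{\eta T}{G-1-\sqrt M}-\zeta_T\Big).$$

**Step 4: Ranking by averages.** Apply Step 3 to the first $M-1$ attributes. Give attribute $M$ of arm $k$ the mean $2M(K-k+1)$ in the reference instance and in all alternatives. Its pulls contribute nothing to $I(\lambda)$.

All other means lie in $[0,1]$, so $m_k-m_{k+1}\ge1$ in every instance. The ranking by averages is therefore the index order, and all alternatives used in Step 3 belong to $\mathcal C_\Delta$. This proves the second bound. ∎

## D PROOF OF UPPER BOUNDS

We generate in advance a separate independent reward stream for each attribute in each possible test or measurement. This does not change the law of a run.

### D.1 Duration of the tests

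Acceptance is checked first, so every test starts with $C<A\le B$.

**Lemma 8.** *A test that starts with credit $C$ terminates. Let $c$ be its final value in step 1, and put $\bar c=\min\{c,A-C\}$. The test makes at most*

$$M+\eta^{-1}\big(\sqrt{B-C}+\sqrt{M\bar c}\big)^2$$

*pulls.*

*Proof.* Consider the test just after any one of its pulls, with the current values of $n_j$ and $\bar c$. Put $t_j=\eta(n_j-1)_+$. Let $y_j$ be the mean of the first $n_j-1$ rewards of attribute $j$, with $y_j=0$ if $t_j=0$.

When $j$ was last pulled, $P_j$ was minimal and no stopping condition held. Since $c$ never decreases, $t_j(y_j)_+^2\le\bar c$.

Just before the latest pull, each attribute had at least $n_j-1$ samples and $Q<B-C$. Hence $\sum_jt_j(1-y_j)_+^2\le B-C$.

Every real $y$ satisfies $1\le y_++(1-y)_+$. The triangle inequality in $\mathbb R^M$ now gives

$$\Big(\sum_jt_j\Big)^{1/2}\le\sqrt{M\bar c}+\sqrt{B-C}.$$

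Since $\bar c\le A-C$ throughout, the test terminates. Applying the inequality after its last pull gives the stated bound. ∎

**Lemma 9 (Budget compliance).** *Let $A=B$. Any $n$ consecutive tests that start with credit $C$, and of which only the last may accept, make at most $nM+g_n(A-C)/\eta$ pulls.*

*Proof.* We use induction on $n$; the case $n=0$ is trivial. Put $x=A-C$ and $\alpha=M/g_{n-1}\in(0,1)$. For the first test, Cauchy–Schwarz and (1) give

$$\big(\sqrt x+\sqrt{M\bar c}\big)^2\le\frac x{1-\alpha}+\frac{M\bar c}\alpha=(g_n-g_{n-1})x+g_{n-1}\bar c .$$

Any remaining tests start with credit $C+\bar c$, so they contribute at most $g_{n-1}(x-\bar c)$. This quantity is nonnegative, so the bound also covers the case where none remain. The two contributions sum to $g_nx$. ∎

### D.2 Concentration

**Lemma 10.** *Let $Z_1,\dots,Z_d$ be independent and nonnegative, with $\mathbb P(Z_i\ge z)\le Te^{-z}$ for all $z>0$. Then*

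$$\mathbb P\Big(\sum_iZ_i\ge L\Big)\le\big(T(1+L)\big)^de^{1-L}.$$

*Proof.* Each $Z_i$ is stochastically dominated by $\log T$ plus a standard exponential variable. So $\mathbb Ee^{\theta Z_i}\le T/(1-\theta)$ for $0<\theta<1$. Apply Markov's inequality with $\theta=L/(1+L)$. ∎

An average of $n$ independent normalized rewards deviates from its mean by at least $x$ in a given direction with probability at most $e^{-\eta nx^2}$. Hence each of the following variables satisfies the tail condition of Lemma 10:

- **Type (i):** $\max_{n\le T}\eta n(\bar Y_n)_+^2$, for a stream with mean at most $0$.
- **Type (ii):** $\max_{n\le T}\eta n(1-\bar Y_n)_+^2$, for a stream with mean at least $1$.
- **Type (iii):** $\omega'L\xi^2$, where $\xi$ is the error of a measurement of weight $\omega'$ and $T\ge2$.

Fix one attribute with $m_{ij}\le0$ in each infeasible arm. In a test of that arm, $c$ is at most the type (i) variable of this attribute. In a test of an arm with slack at least $\Delta$, $Q$ is at most the sum of its $M$ type (ii) variables.

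### D.3 Proof of Theorem 3

By Lemma 9, COST makes at most $KM+GL/\eta=T$ pulls.

If a risky arm is accepted, then it and all earlier arms are infeasible. So $C+c\ge L$ forces at most $K$ independent type (i) variables to sum to at least $L$.

A miss requires the best arm to be rejected. All earlier arms are infeasible, so $C+Q\ge L$ forces at most $K-1$ type (i) variables and $M$ type (ii) variables to sum to at least $L$.

Lemma 10 bounds both probabilities. ∎

### D.4 Proof of Theorem 4

**Step 1: A favorable event.** Each arm receives at most three measurements, one capped test and one uncapped test. Collect the following independent variables:

- the $3K$ type (iii) variables;
- two type (i) variables for each infeasible arm;
- $2M$ type (ii) variables for $i^\star$, if it exists.

Let $\mathcal E$ be the event that their sum is less than $L$. By Lemma 10, $\mathbb P(\mathcal E^c)$ is at most the claimed bound. We show that on $\mathcal E$ the algorithm, run without a budget limit, stops within $T$ pulls and is correct.

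On $\mathcal E$ the following hold.

- (a) Every arm has $|p_i-m_i|<\varepsilon^{-1/2}$. Fewer than $\varepsilon^{-3}$ arms have $|p_i-m_i|\ge\varepsilon$.
- (b) Every arm has $|q_i-m_i|<1-4\varepsilon$. Fewer than $\varepsilon^{-2}$ arms have $|q_i-m_i|\ge\varepsilon$.
- (c) Every arm has $|f_i-m_i|<1/2$.

A crowded arm that survives thinning has an error larger than $\varepsilon$ in $p_i$ or in $q_i$. So at most $2\varepsilon^{-3}$ crowded arms survive.

**Step 2: The budget.** Let $K'$ be the number of arms that survive thinning, and let $n_p$ be the number of pauses. Each pause adds $\varepsilon^6L$ to a credit that stays below $(1+\varepsilon)L$. Hence $n_p\le2\varepsilon^{-6}$. There are at most $\min\{K'+n_p,2K\}$ tests.

Rounding in the measurements and the term $nM$ of Lemma 9 account for at most $5KM$ pulls. The number of other pulls, multiplied by $\eta/L$, is at most

$$\varepsilon K+\omega\,(K-K'+2\varepsilon^{-3})+4Sn_p+(1+\varepsilon)g_{K'+n_p}. \tag{5}$$

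Lemma 1 gives

$$g_{K'+n_p}\le g_{K'}+4\varepsilon^{-6}\sqrt M,\qquad g_{K'}+(K-K')\le G,\qquad K\le G .$$

For $\varepsilon\le1/16$, convexity gives $1+\varepsilon\le\omega\le1+13\varepsilon$. So (5) is at most

$$(\omega+\varepsilon)G+5\varepsilon^{-6}\sqrt M+8\varepsilon^{-11}+4\varepsilon^{-3}\le G_\varepsilon .$$

The run therefore makes at most $5KM+G_\varepsilon L/\eta=T$ pulls.

If $i^\star=0$, every tested arm is infeasible. Then $C+c<L$ throughout, no arm is accepted, and the output is $0$. From now on assume $i^\star\ne0$. Every other arm is either *higher*, with $m_i\ge m_{i^\star}+1$, or *lower*, with $m_i\le m_{i^\star}-1$. Higher arms are infeasible.

**Step 3: The best arm survives thinning.** Suppose $i^\star$ is crowded. By (a), some $k\ne i^\star$ has $|p_k-p_{i^\star}|\le\varepsilon$ and $|p_k-m_k|<\varepsilon$. If $i^\star$ were discarded, then $|q_{i^\star}-m_k|<4\varepsilon$. This would give $|q_{i^\star}-m_{i^\star}|>1-4\varepsilon$, contrary to (b).

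**Step 4: The list is almost correctly ordered.** An interval of length $\varepsilon$ contains the pilot values of at most $\varepsilon^{-3}$ uncrowded arms. So an interval of length $2\varepsilon^{-1/2}$ contains the pilot values of at most

$$\varepsilon^{-3}(2\varepsilon^{-3/2}+1)+2\varepsilon^{-3}\le S$$

surviving arms.

If a lower arm $i$ precedes $i^\star$, then (a) gives $p_{i^\star}\le p_i<p_{i^\star}+2\varepsilon^{-1/2}$. Hence the segment of the list from $i$ to $i^\star$, inclusive, has at most $S$ arms. Removing arms can only shorten it.

**Step 5: Little credit comes from feasible arms.** Consider the run while $i^\star$ is still listed. By (c), every higher arm has $f_i>f_{i^\star}$, and every lower arm has $f_i<f_{i^\star}$.

A lower arm can therefore be selected for an uncapped test only if the paused arm $k$ is lower. In that case Step 4 places $i^\star$ among the first $S$ listed arms. So $i^\star$ is selected too, and it is tested before any lower arm. That test either ends the run or removes $i^\star$. Thus no lower arm receives an uncapped test while $i^\star$ is listed.

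Capped tests are applied only to the head of the list. By Step 4, at most $S$ of them involve a lower arm or $i^\star$. Together they contribute at most $S\varepsilon^6L=\varepsilon L$ to $C+c$.

**Step 6: Conclusions.** While $i^\star$ is listed, Step 5 and the definition of $\mathcal E$ give two bounds.

- In a test of any other arm, $C+c$ is at most $\varepsilon L$ plus the sum of the type (i) variables.
- In a test of $i^\star$, $C+Q$ is at most $\varepsilon L$ plus the sum of the type (i) and type (ii) variables.

Both quantities are below $(1+\varepsilon)L$. So no other arm is accepted, and $i^\star$ is never rejected. The run terminates by Step 2, and therefore it outputs $i^\star$. ∎

## E PROOF OF THE TRADE-OFF

**Step 1: Sufficiency.** Suppose $V(a,b)\le1$. Run COST with $A=a\eta(T-KM)$ and $B=b\eta(T-KM)$. The values $\bar c$ in Lemma 8 sum to at most $A$; set them to zero for untested arms. Since $V$ is homogeneous of degree one, the number of pulls is at most $KM+V(A,B)/\eta\le T$. The argument of Section D.3 bounds the two errors by $e^{-A+o(T)}$ and $e^{-B+o(T)}$.

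**Step 2: The reference instance.** Take a maximizer in the definition of $V=V(a,b)$. It has $C_K=a$, because the objective increases in $c_K$. Put

$$\theta_k=\frac{c_k}{b-C_{k-1}}\in[0,1),\qquad\alpha_k=\frac{\sqrt{M\theta_k}}{1+\sqrt{M\theta_k}} .$$

In the notation of Section C.2, $r_k=\theta_ks_k\le s_k$. The objective equals $b\sum_ks_k^{-1}\prod_{i<k}(1-\theta_i)$, and the condition $C_K=a$ becomes $\prod_k(1-\theta_k)=1-a/b$.

Exchanging $\theta_k$ and $\theta_{k+1}$ preserves this condition and affects only two terms of the objective. Their sum is a fixed positive multiple of

$$\frac{s_k+s_{k+1}-r_k}{s_ks_{k+1}} .$$

Maximality therefore forces $r_1\le\dots\le r_K$.

Set $t^*_k=(b-C_{k-1})/s_k$. Then $\sum_kt_k^*=V$, $I_k(t^*)=b$ and $D_k(t^*)=C_k$.

**Step 3: No cheaper allocation exists.** We claim that $t\in\mathbb R_+^K$ satisfies $\sum_kt_k\ge V$ in each of two cases:

- (I) $I_k(t)\ge b$ for all $k$.
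- (II) For some $J\in[K]$, $D_J(t)\ge a$ and $I_k(t)\ge b$ for all $k<J$.

Let $d=t-t^*$ and $E_k=\sum_{i\le k}d_i$. Suppose that

$$E_{k-1}\ge0\qquad\text{and}\qquad D_{k-1}(d)\le r_kE_{k-1},$$

which holds for $k=1$. Then $D_k(d)\le r_kE_k$. If also $I_k(t)\ge b$, then

$$s_kd_k\ge-D_{k-1}(d)\ge-s_kE_{k-1},$$

so $E_k\ge0$. Since $r_k$ is nondecreasing, the induction continues.

In case (I) we obtain $E_K\ge0$, as claimed. In case (II), $r_J>0$ because $D_J(t)>0$, and

$$r_JE_J\ge D_J(d)\ge a-C_J=\sum_{l>J}r_lt^*_l\ge r_J\sum_{l>J}t_l^* .$$

Thus $\sum_{i\le J}t_i\ge V$, which proves the claim.

**Step 4: Necessity.** Suppose $V>1$, and fix $\beta\in(1/V,1)$. On any run, the entries of $t/(\beta\eta T)$ sum to less than $V$, so this vector satisfies neither (I) nor (II). For the output $J$, one of the following therefore holds.

- Some $k$ has $I_k(t)<\beta b\eta T$, and $J=0$ or $J>k$. The output is a miss on $\mathcal F_k$.
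- We have $J\ge1$ and $D_J(t)<\beta a\eta T$. The output is risky on $\mathcal R_J$.

By (3) and Lemma 7, the miss error is at least $e^{-\beta b\eta T-\zeta_T}$ or the risky error is at least $e^{-\beta a\eta T-\zeta_T}$. Since $\beta<1$ and $\zeta_T=o(T)$, the pair $(a,b)$ is not attainable. ∎
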